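\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sr}{sr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof for Compressed Sensing with Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Welper showed that sparse solutions of $Ax=b$ can be computed without a restricted isometry property (RIP) of $A$, if they are built from the columns of a sparse random matrix $X$ and enough easy training problems of the same type are available. The proof imports two theorems on dictionary learning, an RIP theorem for products and a sparse Hanson--Wright inequality.

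We prove the full result, for the same algorithms, without any of these. The dictionary learning step reduces to finitely many test vectors, each determined by a few rows of $X$ and independent of all others, so that the scalar Bernstein inequality suffices. The RIP of $AX$ follows from the usual concentration of subgaussian vectors after conditioning on the support of $X$.
\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ with $m<n$ and $b\in\R^m$. We study the problem
\[
  \min_{x\in\R^n}\|x\|_0 \quad\text{subject to}\quad Ax=b,
\]
with $\|x\|_0$ the size of the support of $x$. When $A$ is nearly an isometry on sparse vectors, $\ell_1$-minimization finds the solution \cite{FR}. Welper \cite{W} trades this requirement for training data. The solutions are modelled as sparse combinations of the columns of an unknown random matrix $X\in\R^{n\times p}$. The main theorem \cite[Theorem 4.2]{W} states that $X$ can be learned from easy instances, and that $AX$, suitably scaled, has the RIP. Hard instances can then be solved in the coordinates given by $X$.

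Most of the work behind this theorem is done in its references. Learning $X$ rests on the uniqueness and recovery theorems of Spielman, Wang and Wright \cite{SWW}, which were revisited in \cite{LV,Ad,BN}. The RIP is taken from Kasiviswanathan and Rudelson \cite{KR}, who in turn use the sparse Hanson--Wright inequality of Zhou \cite{Z}.

Here we prove both parts directly. Learning $X$ requires lower bounds for $\|Xz\|_0$ and $\|Xz\|_1$ that hold uniformly in $z$. Our main observation is that both need only be checked on vectors obtained by setting fewer than $p$ entries of $Xz$ to zero. Such a vector is independent of the remaining rows of $X$, so that each check concerns a sum of independent scalars. One union bound then gives both estimates.

Section \ref{sec:setup} recalls the model and the algorithms, and Section \ref{sec:compare} relates the argument to the literature. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}.

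\section{Problem Setup and Algorithms}
\label{sec:setup}

We write $M_k$ for the $k$-th column of a matrix $M$, $\|M\|$ for its spectral norm and $\sr(M)=\|M\|_F^2/\|M\|^2$ for its stable rank. The matrix $S_M=\diag(\|M_k\|_2^{-1})$ normalizes the columns. The restriction of a vector $y$ to an index set $T$ is $y_T$. The letters $c,C$ stand for positive absolute constants whose values may vary.

\paragraph{Data Model}

The training data are $B=AXZ$ with a deterministic matrix $Z\in\R^{p\times q}$ and a random component matrix $X$ of the following type.

\begin{definition}
\label{def:model}
A matrix $X\in\R^{n\times p}$ is \emph{restricted Bernoulli-Subgaussian with parameter $\theta=s/n$} if $X_{jk}=\Omega_{jk}R_{jk}$, where all factors are independent, the $\Omega_{jk}$ are Bernoulli with mean $\theta$, and the $R_{jk}$ are copies of a symmetric variable $R$ with
\begin{gather*}
  P[R=0]=0,\qquad \mu:=\E|R|\in[1/10,1],\qquad \nu^2:=\E R^2\le 1,\\
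  P[|R|>\tau]\le 2e^{-\tau^2/2}\quad(\tau\ge0),\qquad \|R\|_{\psi_2}\le\nu K.
\end{gather*}
\end{definition}

Here $\|R\|_{\psi_2}=\sup_{a\ge1}a^{-1/2}(\E|R|^a)^{1/a}$, and in particular $K\ge 2^{-1/2}$.

\paragraph{Learning the Component Matrix}

Given a sparsity level $u$, the algorithm $\textsc{Train}(u,B)$ of \cite{W} proceeds as follows. Ties are broken arbitrarily.
\begin{enumerate}
  \item For each $l$, let $Y_l$ minimize $\|y\|_1$ subject to $Ay=B_l$. Collect the $Y_l$ with $\|Y_l\|_0\le u$ as the columns of a matrix $\bar Y$.
  \item Draw $\lfloor n/2\rfloor$ disjoint pairs of row indices, independently of $X$. For each pair $(i,j)$, compute a \emph{candidate} by solving, if feasible,
  \begin{equation}
    \min\|y\|_1\quad\text{subject to}\quad y\in\range(\bar Y),\quad y_i+y_j=1.
    \label{eq:lp}
  \end{equation}
  \item Scan the candidates in order of increasing support size, and keep each one that is linearly independent of those kept before. Return them as the columns of $\bar X$.
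\end{enumerate}
Steps 2 and 3 are the algorithms ER-SpUD(DC) and Greedy of \cite{SWW}. The second output in \cite{W}, the solution $\bar Z$ of $\bar X\bar Z=\bar Y$, is not needed below.

\paragraph{Sparse Recovery}

For a new right hand side $b$, the algorithm $\textsc{TrainAndRecover}(b,B)$ tries every $u=1,\dots,n$. It computes $\bar X=\textsc{Train}(u,B)$, solves
\begin{equation}
  \min\|v\|_1\quad\text{subject to}\quad A\bar XS_{\bar X}v=b,
  \label{eq:recover}
\end{equation}
and sets $x_u=\bar XS_{\bar X}v$. Runs that produce no solution are discarded, and the sparsest $x_u$ is returned.

\section{Comparison with Earlier Proofs}
\label{sec:compare}

The analysis of Steps 2 and 3 in \cite{SWW} consists of four properties, listed in \cite{BN} as follows:
\begin{enumerate}[label=(P\arabic*),start=0]
  \item the columns of $X$ are the sparsest vectors in its range;
  \item in the coordinates $y=Xz$, the minimizer of \eqref{eq:lp} is supported within the support of the constraint vector, if the latter is sparse;
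  \item the problem restricted to this support has a $1$-sparse minimizer, if the constraint vector has a dominant entry;
  \item every column has a pair of rows with such a constraint vector.
\end{enumerate}
The simplest later treatment that we know is Adamczak's \cite{Ad}. It obtains (P1) from symmetrization and Talagrand's contraction principle, applied conditionally to random submatrices, and quotes (P0) and (P2) from \cite{SWW}. B{\l}asiok and Nelson \cite{BN} use generic chaining and also quote (P0). Both papers reach $n\ge Cp\log p$ by modifying the algorithm to use all pairs of rows. That range lies outside the theorem of \cite{W}, and we do not treat it. Our proof is shorter in three places.

\begin{itemize}
  \item Properties (P1) and (P2) are replaced by the single inequality \eqref{eq:l1}, which does not involve the constraint vector. There is no restricted problem, and the inequality needs no net, contraction or chaining argument.
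  \item Property (P0), a theorem with its own sequence of lemmas in \cite{SWW}, comes out of the same union bound. It also shows that $X$ has full column rank.
  \item Lemma \ref{lem:fixed} replaces the sparse Hanson--Wright inequality, both in the RIP and in the separate analysis of the column norms in \cite{W}.
\end{itemize}

Several ideas are borrowed. From \cite{SWW} we take the statement of (P0), the splitting of $\|Xz\|_1$ along the support of a column, and the use of two rows that overlap in one position. Testing null space properties at extreme points appears in \cite{Kaba}. A union bound over small subsamples that determine the object of interest is the sample compression argument of Littlestone and Warmuth, see \cite{FW}. Conditioning on the Bernoulli variables is a common device, also used within \cite{Z}, and the passage from fixed vectors to the RIP is that of \cite{BDDW}.

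\section{Main Result}
\label{sec:main}

The first theorem contains \cite[Theorem 4.2]{W}.

\begin{theorem}
\label{th:train}
There are absolute constants $c_1,c_2,c_3>0$, with $c_2=1/10$, for which the following holds. Let $0<\epsilon<1$, let $1\le t\le p$ be an integer, and assume:
\begin{enumerate}[label=(A\arabic*)]
  \item $B=AXZ$, where $X$ is as in Definition \ref{def:model} and the columns of $Z$ are $t/2$-sparse.
  \item The dimensions and the stable rank satisfy
  \begin{gather}
    n\ge c_1p^2\log p,\qquad \frac2p\le\frac sn\le\frac{c_2}{\sqrt p},
    \label{eq:dims}\\
    \sr(A)\ge c_3K^4\frac{nt}{s\epsilon^2}\log\Big(\frac{3p}{\epsilon t}\Big).
    \label{eq:sr}
  \end{gather}
  \item $u\ge st$, and $A$ is injective on the set of $u$-sparse vectors.
\end{enumerate}
Then there is an event of probability at least $1-1/p$ on which the condition
\begin{enumerate}[label=(A\arabic*),start=4]
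  \item the matrix $\bar Y$ has rank at least $p$
\end{enumerate}
implies that the training algorithm returns $\bar X=XP\Gamma$, with a permutation matrix $P$ and an invertible diagonal matrix $\Gamma$, and that
\begin{equation}
  (1-\epsilon)\|v\|_2\le\frac{\sqrt n}{\|A\|_F}\|A\bar XS_{\bar X}v\|_2\le(1+\epsilon)\|v\|_2
  \label{eq:rip}
\end{equation}
for all $t$-sparse $v\in\R^p$.
\end{theorem}

As in \cite{W}, condition (A4) is checked after the run. It depends on $X$, which is why we place it inside the probability statement. The original theorem has the stronger hypothesis $n>c_1p^2\log^2p$ and success probability $1-Cp^{-c}$, with unspecified constants. Its requirement $p\le q$ follows from (A4).

We also obtain the recovery result \cite[Theorem 4.3]{W}.

\begin{theorem}
\label{th:recover}
Assume (A1)--(A3) for some unknown $u\in\{1,\dots,n\}$. On an event of probability at least $1-1/p$, condition (A4) for this $u$ implies that $\textnormal{\textsc{TrainAndRecover}}(AXz,B)=Xz$ for every $t/2$-sparse $z\in\R^p$.
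\end{theorem}

\section{Proof of the Main Results}
\label{sec:proof}

Section \ref{sec:rip} treats the RIP, Section \ref{sec:factor} the factorization, and Section \ref{sec:alg} puts them together. The standard tools are stated in Section \ref{sec:tools}. Theorem \ref{th:train} uses no results from the literature other than the three in Lemma \ref{lem:standard}.

\subsection{The RIP for $AX$}
\label{sec:rip}

\begin{proposition}
\label{prop:rip}
Assume \eqref{eq:sr} with $c_3$ sufficiently large. With probability at least $1-p^{-2}$, all $t$-sparse $v$ satisfy
\[
  \Big(1-\frac\epsilon4\Big)\|v\|_2\le\frac{\sqrt n}{\|A\|_F}\|AXS_Xv\|_2\le\Big(1+\frac\epsilon4\Big)\|v\|_2.
\]
\end{proposition}

We begin with a single vector.

\begin{lemma}
\label{lem:fixed}
Let $M\ne0$ be a matrix with $n$ columns, $\|v\|_2=1$ and $0<\delta<1$. Then
\[
  P\left[\left|\frac{\|MXv\|_2}{\nu\sqrt\theta\,\|M\|_F}-1\right|>\delta\right]
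  \le4\exp\left(-\frac{c\,\delta^2\theta\sr(M)}{K^4}\right).
\]
\end{lemma}

\begin{proof}
Normalize $\|M\|=1$, and put $V=\theta\|M\|_F^2=\theta\sr(M)$ and
\[
  d_j=\sum_k\Omega_{jk}v_k^2\in[0,1],\qquad D=\diag\big(\sqrt{d_j}\big).
\]
The sum $\|MD\|_F^2=\sum_jd_j\|M_j\|_2^2$ has mean $V$ and independent terms in $[0,1]$. By \eqref{eq:chernoff}, it is within $\delta V/2$ of $V$ except with probability $2e^{-\delta^2V/32}$, and then
\[
  \big|\|MD\|_F-\sqrt V\big|\le\delta\sqrt V/2.
\]
Now condition on $\Omega$ and write $Xv=\nu D\xi$, with $\xi_j=R_{j1}/\nu$ if $d_j=0$. The $\xi_j$ are independent and centered with variance one, and $\|\xi_j\|_{\psi_2}\le CK$ by Lemma \ref{lem:standard}(a). Since $\|MD\|\le1$, Lemma \ref{lem:standard}(b) gives
\[
  \big|\|MD\xi\|_2-\|MD\|_F\big|\le\delta\sqrt V/2
\]
except with probability $2e^{-c\delta^2V/K^4}$. Add the two estimates and use $K^4\ge1/4$.
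\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rip}]
Let $\delta=\epsilon/20$ and $\rho=(3p/(\epsilon t))^t$, so that $\rho\ge3^tp/t\ge\max\{3^t,3p\}$. For each set $T$ of $t$ indices, take a $\delta$-net of the unit sphere of $\R^T$ from Lemma \ref{lem:standard}(c). Apply Lemma \ref{lem:fixed} with $M=A$ to all net points, and with $M=I$ to $e_1,\dots,e_p$. The number of applications is at most
\[
  \binom pt\Big(\frac{60}{\epsilon}\Big)^t+p\le60^t\rho+\rho\le2\rho^5.
\]
By \eqref{eq:sr} and $\sr(I)=n\ge\sr(A)$, each fails with probability at most $4\rho^{-7}$ if $c_3$ is large. Hence all succeed except with probability $8\rho^{-2}\le p^{-2}$.

In that case let $\Phi=AX/(\nu\sqrt\theta\|A\|_F)$. Its restriction $\Phi_T$ to $\R^T$ satisfies $\|\Phi_T\|\le1+\delta+\delta\|\Phi_T\|$, and so $\|\Phi_T\|\le2$. Passing to a nearest net point gives $|\|\Phi v\|_2-1|\le3\delta$ for all $t$-sparse unit vectors $v$. Moreover,
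\[
  \frac{\sqrt n}{\|A\|_F}AXS_X=\Phi\,\diag\Big(\frac{\nu\sqrt s}{\|X_k\|_2}\Big)
  \qquad\text{and}\qquad
  \Big|\frac{\|X_k\|_2}{\nu\sqrt s}-1\Big|\le\delta .
\]
This matrix therefore changes the length of a $t$-sparse vector by a factor between $\frac{1-3\delta}{1+\delta}\ge1-5\delta$ and $\frac{1+3\delta}{1-\delta}\le1+5\delta$.
\end{proof}

\subsection{Sparse Matrix Factorization}
\label{sec:factor}

Throughout this section we assume \eqref{eq:dims} with $c_2=1/10$ and $c_1\ge1$ sufficiently large. In particular $p\ge400$, $\theta\le1/200$ and $n\ge100p$.

\begin{proposition}
\label{prop:factor}
With probability at least $1-1/n$, Steps 2 and 3 of the training algorithm return a scaled permutation of $X$ for every $\bar Y$ with $\range(\bar Y)=\range(X)$.
\end{proposition}

Let $r=\lceil\sqrt p\,\rceil$. We measure coefficient vectors $h\in\R^p$ in the norm
\[
  \|h\|_*=\max_{|T|=r}\|h_T\|_1 .
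\]
It dominates the Euclidean norm: if $a$ is the $r$-th largest of the numbers $|h_k|$, then $|h_k|\le a+(|h_k|-a)_+$ gives
\begin{equation}
  \|h\|_2\le a\sqrt p+\sum_k(|h_k|-a)_+\le\|h\|_*.
  \label{eq:norms}
\end{equation}
The first lemma concerns one row of $X$ and a fixed vector.

\begin{lemma}
\label{lem:row}
Let $h\in\R^p$ be fixed and $\eta=(Xh)_j$.
\begin{enumerate}[label=(\alph*)]
  \item If $\|h\|_0\ge2$, then $P[\eta\ne0]\ge2\theta(1-\theta)$.
  \item If $\|h\|_*=1$, then $\E|\eta|\ge0.9\,\mu\theta$ and $\E(\cosh\eta-1)\le6\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Single out two terms of $\eta=\sum_kh_kX_{jk}$ with $h_k\ne0$, and condition on the sum of the others. If this sum is zero, then $\eta\ne0$ when exactly one of the two terms is non-zero, which has probability $2\theta(1-\theta)$. Otherwise $\eta\ne0$ when both vanish, which has the larger probability $(1-\theta)^2$.

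(b) Let $T$ attain the maximum in $\|h\|_*$. By Jensen's inequality, dropping the centered terms outside $T$ does not increase $\E|\eta|$. Restricting to the disjoint events that exactly one $X_{jk}$, $k\in T$, is non-zero, we get
\[
  \E|\eta|\ge\sum_{k\in T}\theta(1-\theta)^{r-1}\mu|h_k|\ge(1-\theta\sqrt p)\,\mu\theta\ge0.9\,\mu\theta.
\]
Next,
\[
  \E(\cosh R-1)=\int_0^\infty\sinh(\tau)P[|R|>\tau]\,d\tau\le\int_\R e^{\tau-\tau^2/2}\,d\tau<5.
\]
As $|h_k|\le1$, the power series gives $\cosh(h_kR)-1\le h_k^2(\cosh R-1)$. By symmetry, independence and \eqref{eq:norms},
\[
  \E\cosh\eta=\prod_k\E\cosh(h_kX_{jk})\le\prod_k(1+5\theta h_k^2)\le e^{5\theta}\le1+6\theta.\qedhere
\]
\end{proof}

The next lemma is the core of the proof. It passes from fixed vectors to all vectors.

\begin{lemma}
\label{lem:uniform}
With probability at least $1-2n^{p+1}e^{-cs}$, we have for every $k$
\begin{align}
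  &0<\|X_k\|_0\le1.1s<\|Xz\|_0 &&\text{whenever }\|z\|_0\ge2,
  \label{eq:l0}\\
  &\|\alpha X_k+Xh\|_1\ge\|X_k\|_1\big(|\alpha|+\tfrac23\|h\|_*\big) &&\text{whenever }\alpha\in\R,\ h_k=0.
  \label{eq:l1}
\end{align}
\end{lemma}

\begin{proof}
Let $T_k=\{j:\Omega_{jk}=1\}$, which is almost surely the support of $X_k$.

\emph{Test vectors.} For each set $J$ of fewer than $p$ row indices, let
\[
  N_J=\{z\in\R^p:(Xz)_j=0\text{ for all }j\in J\}.
\]
Whenever such vectors exist, select one $z_J\in N_J$ with $\|z_J\|_0\ge2$ and, for each $k$, one $h_{J,k}\in N_J\cap e_k^\perp$ with $\|h_{J,k}\|_*=1$. We use a fixed measurable rule, based on Gaussian elimination say, that reads only the rows in $J$.

Condition on these rows. They annihilate the test vectors, while the other rows, at least $0.99n$ in number, remain independent with their original law. By Lemma \ref{lem:row}(a), $\|Xz_J\|_0$ is a sum of independent indicators with total mean at least $1.9s$. For $h=h_{J,k}$ we have
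\[
  \|Xh\|_1-2\|(Xh)_{T_k}\|_1=\sum_{j\notin J}(1-2\Omega_{jk})\,|(Xh)_j| .
\]
The two factors in each term are independent because $h_k=0$. By Lemma \ref{lem:row}(b), the sum has mean at least $0.99(1-2\theta)\,0.9\mu s\ge0.85\mu s$, and Lemma \ref{lem:bernstein} applies to it with $V=6s$ and $\tau=s/100\le0.1\mu s$. It applies with the same $V$ and $\tau$, and without conditioning, to $\|X_k\|_1$, whose mean is $\mu s$. Using \eqref{eq:chernoff} for the support sizes, we see that each of the statements
\begin{align}
  &\|Xz_J\|_0>1.1s, && \|Xh_{J,k}\|_1-2\|(Xh_{J,k})_{T_k}\|_1\ge\tfrac34\mu s,
  \label{eq:tests}\\
  &\|X_k\|_0\le1.1s, && 0<\|X_k\|_1\le1.1\mu s
  \label{eq:columns}
\end{align}
fails with probability at most $2e^{-cs}$. There are at most $(p+1)n^p+2p\le n^{p+1}$ statements. Assume that all of them hold. The rest of the proof is deterministic.

\emph{Proof of \eqref{eq:l0}.} For $z\ne0$, the rows of $X$ orthogonal to $z$ span a space of dimension less than $p$. Let $J(z)$ index a basis chosen among them. Then $z\in N_{J(z)}$ and
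\begin{equation}
  \supp(Xg)\subset\supp(Xz)\qquad\text{for all }g\in N_{J(z)}.
  \label{eq:support}
\end{equation}
If $\|z\|_0\ge2$, then $z_{J(z)}$ exists and $\|Xz\|_0\ge\|Xz_{J(z)}\|_0>1.1s$. Together with \eqref{eq:columns} this is \eqref{eq:l0}. In particular, $X$ is injective.

\emph{Proof of \eqref{eq:l1}.} We claim that
\begin{equation}
  2\|(Xh)_{T_k}\|_1+\tfrac34\mu s\|h\|_*\le\|Xh\|_1\qquad\text{for all }h\in e_k^\perp.
  \label{eq:nsp}
\end{equation}
Both sides are norms. By convexity and homogeneity, it suffices to check the claim at the vertices of the bounded polytope $Q=\{h\in e_k^\perp:\|Xh\|_1\le1\}$.

Let $h$ be a vertex, necessarily non-zero, and $J=J(h)$. If $N_J\cap e_k^\perp$ had dimension at least two, it would contain some $g\ne0$ with $\langle\sign(Xh),Xg\rangle=0$. After scaling $g$ down, \eqref{eq:support} would give
\[
  \|X(h\pm g)\|_1=\|Xh\|_1\pm\langle\sign(Xh),Xg\rangle=\|Xh\|_1,
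\]
so that $h\pm g\in Q$, which is impossible for a vertex. Thus $N_J\cap e_k^\perp$ is a line, $h$ is a multiple of $h_{J,k}$, and \eqref{eq:nsp} follows from \eqref{eq:tests}.

Finally, the triangle inequality on $T_k$ and \eqref{eq:nsp} yield
\[
  \|\alpha X_k+Xh\|_1\ge|\alpha|\|X_k\|_1+\|Xh\|_1-2\|(Xh)_{T_k}\|_1
  \ge|\alpha|\|X_k\|_1+\tfrac34\mu s\|h\|_*,
\]
and $\frac34\mu s\ge\frac23\|X_k\|_1$ by \eqref{eq:columns}.
\end{proof}

It remains to find pairs of rows whose constraint obeys the reverse of \eqref{eq:l1}, with a smaller constant.

\begin{lemma}
\label{lem:pair}
Fix $k$, and let $\beta\in\R^p$ be the sum of two given distinct rows of $X$. With probability at least $1/(100p^2)$, we have $\beta_k\ne0$ and
\begin{equation}
  |\langle\beta,\alpha e_k+h\rangle|\le|\beta_k|\big(|\alpha|+\tfrac12\|h\|_*\big)
  \qquad\text{whenever }\alpha\in\R,\ h_k=0.
  \label{eq:pair}
\end{equation}
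\end{lemma}

\begin{proof}
Let $L$ be the total number of non-zero entries of the two rows outside column $k$. By Markov's inequality, $L>4p\theta$ has probability at most $1/2$. The supports of the two rows meet outside column $k$ with probability at most $p\theta^2\le1/100$. Independently of these events, both supports contain $k$ with probability $\theta^2$. So with probability at least $\theta^2/4$, the supports meet exactly in $k$ and $L\le4p\theta\le r$.

Condition on such supports. The $L+2\le5p\theta$ non-zero entries are i.i.d., and their signs are uniform and independent of their moduli. By exchangeability, with probability at least $\frac12\binom{L+2}{2}^{-1}\ge(5p\theta)^{-2}$, the two entries in column $k$ have the same sign and are both at least as large in modulus as the other $L$. Then $\beta_k\ne0$, and $\beta$ has at most $r$ further non-zero entries, each of modulus at most $|\beta_k|/2$. This implies \eqref{eq:pair}. The product of the two probability bounds is $1/(100p^2)$.
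\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:factor}]
Fix the pairing. Disjoint pairs of rows are independent. Hence, except with probability
\begin{equation}
  2n^{p+1}e^{-cs}+p\,e^{-n/(300p^2)},
  \label{eq:failure}
\end{equation}
the conclusions of Lemma \ref{lem:uniform} hold and every $k$ has a pair as in Lemma \ref{lem:pair}. Since $n/\log n$ is increasing, \eqref{eq:dims} gives $n\ge\Lambda p^2\log n$ with $\Lambda=c_1/(3+\log c_1)$, and so $s\ge2n/p\ge2\Lambda p\log n$. Thus \eqref{eq:failure} is at most $1/n$ for large $c_1$.

Fix $k$ and its pair. With $y=Xz$, problem \eqref{eq:lp} minimizes $\|Xz\|_1$ subject to $\langle\beta,z\rangle=1$. One feasible point is $e_k/\beta_k$. Any other has the form $z=\alpha e_k+h$ with $h_k=0$ and $h\ne0$, and then \eqref{eq:l1} and \eqref{eq:pair} give
\[
  \|Xz\|_1>\|X_k\|_1\big(|\alpha|+\tfrac12\|h\|_*\big)\ge\frac{\|X_k\|_1}{|\beta_k|}.
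\]
So $X_k/\beta_k$ is the unique minimizer of \eqref{eq:lp}.

The candidates therefore include a non-zero multiple of every column of $X$. All candidates are non-zero vectors in $\range(X)$, and by \eqref{eq:l0} the multiples of columns are scanned first. The columns are a basis of $\range(X)$, so Step 3 keeps exactly one multiple of each and nothing else.
\end{proof}

\subsection{Proof of the Algorithms}
\label{sec:alg}

We work on the intersection of the events constructed for Propositions \ref{prop:rip} and \ref{prop:factor}. It has probability at least $1-p^{-2}-n^{-1}\ge1-1/p$. On this event \eqref{eq:l0} holds, and therefore
\begin{equation}
  \|Xz\|_0\le1.1s\cdot t/2\le u\qquad\text{for all $t/2$-sparse }z.
  \label{eq:sparse}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:train}]
If $Y_l$ is retained in Step 1, then $Y_l$ and $XZ_l$ are $u$-sparse solutions of $Ay=B_l$, and they agree by (A3). Thus $\range(\bar Y)\subset\range(X)$, with equality under (A4). Proposition \ref{prop:factor} gives $\bar X=XP\Gamma$. The columns of $\bar XS_{\bar X}$ are then those of $XS_X$ up to order and sign. Hence Proposition \ref{prop:rip} yields \eqref{eq:rip}, even with $\epsilon/4$ in place of $\epsilon$.
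\end{proof}

\begin{proof}[Proof of Theorem \ref{th:recover}]
As in \cite{W}, we use the standard recovery criterion \cite[Theorem 6.12]{FR}: if $|\|\Phi v\|_2^2-1|\le\delta<4/\sqrt{41}$ for all $t$-sparse unit vectors $v$, then each $t/2$-sparse $v_0$ is the unique minimizer of $\|v\|_1$ subject to $\Phi v=\Phi v_0$.

Consider the run with the value $u$ from the assumptions. Since \eqref{eq:rip} holds with $\epsilon/4<1/4$, the criterion applies to $\Phi=\sqrt nA\bar XS_{\bar X}/\|A\|_F$ with $\delta=9/16$. We have $Xz=\bar XS_{\bar X}v_0$ for a $t/2$-sparse $v_0$, so \eqref{eq:recover} gives $x_u=Xz$. The output of any other run also solves $Ax=AXz$. By \eqref{eq:sparse} and (A3), it either equals $Xz$ or has strictly larger support.
\end{proof}

\subsection{Technical Lemmas}
\label{sec:tools}

We use Bernstein's inequality in the following form.

\begin{lemma}
\label{lem:bernstein}
Let $W=\sum_jW_j$ be a finite sum of independent variables with $\sum_j\E(\cosh W_j-1)\le V$. For $0<\tau\le4V$,
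\[
  P[|W-\E W|\ge\tau]\le2e^{-\tau^2/(8V)}.
\]
In particular, if all $W_j\in[0,1]$ and $0<\delta\le1$, then
\begin{equation}
  P[|W-\E W|\ge\delta\,\E W]\le2e^{-\delta^2\E W/8}.
  \label{eq:chernoff}
\end{equation}
\end{lemma}

\begin{proof}
For $|\lambda|\le1$ we have $e^{\lambda w}-1-\lambda w\le\lambda^2(e^{|w|}-1-|w|)\le2\lambda^2(\cosh w-1)$. Hence $\E e^{\lambda(W-\E W)}\le e^{2\lambda^2V}$, and we apply Markov's inequality with $\lambda=\pm\tau/(4V)$. On $[0,1]$ we have $\cosh w-1\le w$, which allows $V=\E W$.
\end{proof}

The following textbook facts are \cite[Lemma 5.9]{V}, \cite[Theorem 2.1]{RV} and \cite[Lemma 5.2]{V}, respectively. They enter only in Section \ref{sec:rip}.

\begin{lemma}
\label{lem:standard}
Let $\xi_1,\dots,\xi_n$ be independent centered subgaussian variables.
\begin{enumerate}[label=(\alph*)]
  \item $\|\sum_j\xi_j\|_{\psi_2}^2\le C\sum_j\|\xi_j\|_{\psi_2}^2$.
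  \item If $\E\xi_j^2=1$ and $\|\xi_j\|_{\psi_2}\le\kappa$ for all $j$, then for every fixed matrix $M$ with $\|M\|\le1$ and every $\tau\ge0$,
  \[
    P\big[\,\big|\|M\xi\|_2-\|M\|_F\big|>\tau\big]\le2e^{-c\tau^2/\kappa^4}.
  \]
  \item For $0<\delta\le1$, the Euclidean unit sphere of $\R^t$ contains a $\delta$-net with at most $(3/\delta)^t$ points.
\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}

\bibitem{Ad} R.~Adamczak. A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. arXiv:1601.02049, 2016.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 28(3):253--263, 2008.

\bibitem{BN} J.~B{\l}asiok and J.~Nelson. An improved analysis of the ER-SpUD dictionary learning algorithm. arXiv:1602.05719, 2016.

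\bibitem{FW} S.~Floyd and M.~Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. \emph{Machine Learning}, 21:269--304, 1995.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Kaba} M.~D. Kaba, M.~Zhao, R.~Vidal, D.~P. Robinson, and E.~Mallada. What is the largest sparsity pattern that can be recovered by 1-norm minimization? arXiv:1910.05652, 2019.

\bibitem{KR} S.~P. Kasiviswanathan and M.~Rudelson. Restricted isometry property under high correlations. arXiv:1904.05510, 2019.

\bibitem{LV} K.~Luh and V.~Vu. Dictionary learning with few samples and matrix concentration. arXiv:1503.08854, 2015.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson-Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82):1--9, 2013.

\bibitem{SWW} D.~A. Spielman, H.~Wang, and J.~Wright. Exact recovery of sparsely-used dictionaries. In \emph{Conference on Learning Theory}, 2012. arXiv:1206.5882.

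\bibitem{V} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012. arXiv:1011.3027.

\bibitem{W} G.~Welper. Non-convex compressed sensing with training data. arXiv:2101.08310, 2021.

\bibitem{Z} S.~Zhou. Sparse Hanson-Wright inequalities for subgaussian quadratic forms. \emph{Bernoulli}, 25(3), 2019. arXiv:1510.05517.

\end{thebibliography}

\end{document}
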